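# The Price of Acyclicity in Least-Cost Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the least-cost influence problem (LCIP), a marketer pays tailored incentives and lets influence between neighbors cover the rest of each individual's threshold. We call the total covered by influence the *savings*. With equal influence and 100% adoption, a totally unimodular formulation of Günneç, Raghavan, and Zhang maximizes the savings on trees. On other graphs it can overstate them, because it lets influence travel around cycles. We ask how much of the amount it promises can really be saved. For simple undirected graphs and 100% adoption, we show that (i) with equal influence, the worst-case fraction is exactly 2/3, and it is exactly $(3\gamma+1)/(4\gamma+2)$ if every threshold is at least $\gamma$ times the node's influence factor, for a positive integer $\gamma$; (ii) a greedy peeling algorithm attains these fractions in near-linear time; and (iii) with symmetric tie strengths, peeling attains a fraction $3/4-\varepsilon/8-\varepsilon^2/64$ of the optimal savings if no neighbor supplies more than a fraction $\varepsilon\le 1$ of a threshold. The first two results follow from an inequality that compares acyclic with arbitrary orientations for all separable concave functions of the indegrees.

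**Keywords:** social networks • influence maximization • approximation algorithm • acyclic orientation • strength of formulations

## 1. Introduction

Viral marketing is attractive because customers do part of the marketer's work. A person whose friends already use a product needs a smaller discount to adopt it, or none at all. The least-cost influence problem (LCIP) asks for the cheapest discounts that bring about adoption in a social network. Günneç et al. (2020a) solved it on trees when all neighbors of a node exert equal influence and everyone must adopt. Their totally unimodular (TU) formulation, BIP3, replaces the minimization of payments by the maximization of the influence that is put to use.

BIP3 can be written down and solved in polynomial time on any graph. Its solutions may then be circular: three friends can each adopt because of the next one, with nobody adopting first. Measured in payments, this error is unbounded, because BIP3 may predict a cost of zero. In this paper we measure it in the formulation's own objective. *What fraction of the influence promised by BIP3 can a real campaign deliver?* We determine the worst case exactly and show how to find such a campaign.

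### 1.1. Problem Definition

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, and let $a(i)$ be the set of neighbors of node $i$. Node $i$ has a threshold $b_i>0$ and receives influence $d_{ij}\ge0$ from each active neighbor $j$. It becomes active once this influence and its payment $p_i\ge 0$ total at least $b_i$. Throughout, all nodes must become active. We write $[z]^+=\max\{z,0\}$.

Given an order $\pi$ of the nodes, paying each node the part of its threshold not covered by its earlier neighbors activates everyone. Conversely, any feasible payments are at least those obtained in this way from the order of the activation times. The minimum cost is therefore $B-S^*$, where $B=\sum_i b_i$ and $S^*$ is the maximum of the *savings*

$$S(\pi)=\sum_{i\in V}\min\Big\{b_i,\sum_{j\in a(i):\ j\text{ precedes }i}d_{ij}\Big\}.$$

Influence is *equal* if $d_{ij}=d_i>0$ for all $j\in a(i)$. The factor $d_i$ may vary from node to node, and we may assume $d_i\le b_i$. A node with $t$ earlier neighbors then saves

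$$f_i(t)=\min\{b_i,d_it\}.\tag{1}$$

Put $g_i=\lceil b_i/d_i\rceil$ and $l_i=b_i-(g_i-1)d_i$. BIP3 has binary variables $x^H_{ji},x^L_{ji},x^Z_{ji}$, indicating that $j$ sends influence $d_i$, $l_i$, or $0$ to $i$. With the abbreviation $y_{ji}=x^H_{ji}+x^L_{ji}+x^Z_{ji}$, it reads

$$\begin{aligned}
\textbf{BIP3:}\quad U=\max\ &\sum_{i\in V}\sum_{j\in a(i)}\big(d_ix^H_{ji}+l_ix^L_{ji}\big)\\
\text{s.t. }\ &y_{ij}+y_{ji}=1&&\forall\{i,j\}\in E,\\
&\sum_{j\in a(i)}x^H_{ji}\le g_i-1,\quad \sum_{j\in a(i)}x^L_{ji}\le 1&&\forall i\in V.
\end{aligned}$$

Each $x$ variable appears in one edge constraint and at most one node constraint. Hence the matrix is TU on every graph, and the linear relaxation also has value $U$.

The vector $\mathbf y$ orients the edges, and a node of indegree $k_i$ can contribute exactly $f_i(k_i)$ at best. Thus $U$ is the maximum of $\sum_i f_i(k_i)$ over all orientations, whereas $S^*$ is the maximum over acyclic ones. A *fractional orientation* is a vector $\mathbf y\ge0$ with $y_{ij}+y_{ji}=1$ on every edge. It is *half-integral* if its entries lie in $\{0,\frac12,1\}$.

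### 1.2. Related Literature

The algorithmic study of influence maximization goes back to Kempe et al. (2003). Building on Chen (2009), Cordasco et al. (2015) and Günneç et al. (2020a) showed that the cost of the LCIP cannot be approximated within $O(2^{\log^{1-\eta}n})$ for any fixed $\eta>0$, unless NP has quasi-polynomial algorithms. Exact methods for arbitrary graphs were developed by Fischetti et al. (2018) and by Günneç et al. (2020b), who add constraints that exclude directed cycles to the TU formulation. Como et al. (2026) formulate the problem over orders, give bounds on the cost, and solve several special graphs.

The closest work to ours is that of Cordasco et al. (2015). For unit influence factors and integer thresholds $b_i\le\deg(i)$, they give a peeling algorithm whose cost is at most

$$\sum_{i\in V}\frac{b_i(b_i+1)}{2(\deg(i)+1)}.\tag{2}$$

This is the expected cost of a uniformly random order, a device used for target sets by Ackerman et al. (2010). Our algorithm for equal influence extends theirs, and we borrow their potential function. What is new is the comparison with an arbitrary orientation. Bound (2) alone certifies no fraction above 1/2: on a star with $N$ leaves and unit thresholds, it guarantees savings below $N/2+1$, whereas $S^*=N$. Our analysis also adapts the running extrema of smallest-last ordering (Matula and Beck 1983) and the dual view of peeling in Charikar (2000).

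Borsik and Madarasi (2025) study separable functions of the indegrees of acyclic orientations of multigraphs. They prove hardness results and constant-factor guarantees for classes of convex and concave objectives, including a factor $2^p$ for the sum of $p$th powers. Hartline et al. (2008) and Fotakis and Siminelakis (2011) approximate the revenue from approaching buyers in sequence when valuations are random. We are not aware of an earlier guarantee above 1/2 for the savings in the LCIP on arbitrary graphs.

### 1.3. Our Contributions

In Section 2, we adapt known reductions to mark out what is possible. Maximizing the savings is APX-hard with equal influence. With unrestricted influence, the trivial factor 1/2 is optimal under the Unique Games Conjecture.

Section 3 contains the new results. The main one, Theorem 3, says that peeling does at least as well as if each node $i$ had a uniformly random number of earlier neighbors in $\{0,1,\dots,2k_i\}$. Here the $k_i$ are the indegrees of *any* orientation, which the algorithm need not know. From this we obtain the exact worst-case value of $S^*/U$ under equal influence (Theorem 4). We then treat symmetric tie strengths in which no single neighbor supplies more than the threshold (Theorem 5). All approximation factors for the LCIP refer to the savings.

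## 2. Problem Complexity

Table 1 places the results of this section beside those of Section 3.

**Table 1.** Maximizing the Savings with 100% Adoption

| Influence | Fraction guaranteed | Limit |
|---|---|---|
| Equal | $2/3$ | Tight against BIP3; APX-hard |
| Equal, $b_i\ge\gamma d_i$, integer $\gamma\ge1$ | $\frac{3\gamma+1}{4\gamma+2}$ | Tight against BIP3 |
| Symmetric ties, $d_{ij}\le\varepsilon b_i$, $\varepsilon\le1$ | $\frac34-\frac\varepsilon8-\frac{\varepsilon^2}{64}$ | At most $\frac34-\frac\varepsilon8$ against the fractional relaxation, for $\varepsilon=\frac23,\frac25,\frac27,\dots$ |
| Unrestricted | $1/2$ | Optimal under the Unique Games Conjecture |

**Theorem 1.** *Maximizing the savings is APX-hard, even when all influence factors equal 1.*

**Proof.** We use a gadget of the kind in Cordasco et al. (2015) and Günneç et al. (2020a). Minimum vertex cover is APX-hard on graphs of maximum degree three (Alimonti and Kann 2000). Let $H$ be such a graph, with $N$ nodes, none isolated, and minimum cover size $c\ge N/4$. Give each node $v$ the threshold $\deg_H(v)$. Add a node $z_v$ and three nodes adjacent to both $v$ and $z_v$, all four with threshold 1. Together with $v$, they form the gadget of $v$. Then $B\le7N$.

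Paying 1 to $z_v$ for each $v$ in a vertex cover activates everyone. Conversely, take any order, and note that its payments are integers. If the gadget of $v$ receives no payment, its first node is activated from outside. That node must be $v$, and all neighbors of $v$ in $H$ precede it. This cannot happen at both ends of an edge, so the paid gadgets give a vertex cover.

Hence the minimum cost is $c$. An order with savings at least $(1-\eta)S^*$ yields a cover of size at most $c+7\eta N\le(1+28\eta)c$. □

### 2.1. Unequal Influence Factors

The next reduction is essentially that of Hartline et al. (2008).

**Theorem 2.** *With arbitrary influence factors, savings of $S^*/2$ can be found in linear time. Under the Unique Games Conjecture, achieving any larger constant fraction is NP-hard.*

**Proof.** An order and its reverse together save at least $\min\{b_i,\sum_jd_{ij}\}$ at each node $i$. One of them therefore saves at least $S^*/2$.

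Given a weighted digraph, let $d_{ij}$ be the weight of arc $(j,i)$, or 0 if it is absent. Let every threshold be at least the total weight. Then $S(\pi)$ is the weight of the forward arcs of $\pi$. Under the conjecture, approximating its maximum within any constant above 1/2 is NP-hard (Guruswami et al. 2011). □

The thresholds in this reduction may be arbitrarily large. Large thresholds alone therefore do not help.

## 3. LCIP on Arbitrary Graphs

The greedy algorithm of Günneç et al. (2020a) for trees repeatedly pays an inactive node with the smallest influence factor. On other graphs it can lose almost half of the savings. Take a complete graph on $N+1$ nodes with unit factors, one threshold equal to $N$, and all others equal to 1. The algorithm may begin with the exceptional node and save $N$, whereas placing that node last saves $2N-1$. We therefore build the order from the other end.

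### 3.1. Peeling Algorithm

For later use, we allow edge weights $w_{ij}=w_{ji}>0$. They all equal 1 under equal influence. The *residual degree* of a node is the total weight of its edges to nodes not yet removed. Each node $i$ has a *key* $\kappa_i$, which is a nonincreasing function of its residual degree.

**Algorithm 1** (Peeling)

1. Let $R=V$.
2. **while** $R\neq\emptyset$ **do**
3. &emsp;Choose $i\in R$ maximizing $\kappa_i\big(\sum_{j\in a(i)\cap R}w_{ij}\big)$, breaking ties arbitrarily.
4. &emsp;Let $r_i=\sum_{j\in a(i)\cap R}w_{ij}$.
5. &emsp;Put $i$ in the last free position of the order, and remove it from $R$.
6. **end while**

Thus $r_i$ is the weight of the edges joining $i$ to its earlier neighbors. With a heap, the algorithm uses $O((|V|+|E|)\log|V|)$ arithmetic operations and key evaluations.

We now choose keys for unit weights. Let $f_i$ be any concave function on the nonnegative integers, meaning that its increments are nonincreasing. Define

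$$A_i(t)=\frac1{t+1}\sum_{s=0}^tf_i(s),\qquad \kappa_i(t)=A_i(t)-A_i(t-1)\quad(t\ge1),\qquad\kappa_i(0)=\kappa_i(1).\tag{3}$$

From $f_i(t)=(t+1)A_i(t)-tA_i(t-1)$ we obtain

$$f_i(t)=A_i(t)+t\,\kappa_i(t),\tag{4}$$

which also holds for $t=0$. Consequently, for $t\geq1$,

$$\kappa_i(t)=\frac{f_i(t)-A_i(t)}{t}=\frac1{t(t+1)}\sum_{s=1}^ts\,\big(f_i(s)-f_i(s-1)\big).$$

So $2\kappa_i(t)$ is the average of the first $t$ increments of $f_i$ with weights $1,\dots,t$. It follows that $\kappa_i$ is nonincreasing and $A_i$ is concave. For the functions (1), the increments are the coefficients $d_i$, $l_i$, and $0$ of BIP3, and

$$\kappa_i(t)=\frac{d_i}2\quad(t<g_i),\qquad \kappa_i(t)=\frac{g_i(b_i+l_i)}{2t(t+1)}\quad(t\ge g_i).\tag{5}$$

To illustrate, take nodes $1,\dots,4$ with all edges except $\{1,4\}$, and let $(b_i,d_i)$ be $(6,6)$, $(7,4)$, $(12,5)$, and $(2,2)$. Table 2 traces the algorithm. It returns the order $4,2,1,3$, which saves 22. BIP3 promises 23 by sending influence around the triangle $\{1,2,3\}$.

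**Table 2.** Peeling on a Four-Node Instance

| Step | Keys of nodes 1, 2, 3, 4 | Node removed | $r_i$ | Payment |
|---|---|---|---|---|
| 1 | 1, 5/6, 7/4, 1/3 | 3 | 3 | 0 |
| 2 | 3, 5/3, –, 1 | 1 | 1 | 0 |
| 3 | –, 2, –, 1 | 2 | 1 | 3 |
| 4 | –, –, –, 1 | 4 | 0 | 2 |

The analysis assigns a price to each node. Number the nodes $1,\dots,n$ in the order of their *removal*, and put

$$K_i=\kappa_i(r_i),\qquad \mu_i=\min\{K_1,\dots,K_i\},\qquad W_i=\sum_{j\in a(i)}w_{ij}.$$

For a neighbor $j<i$ of $i$, let $r_{ij}$ be the residual degree of $i$ just before $j$ is removed. The following claim holds for arbitrary weights and nonincreasing keys.

**Claim 1.** *Every node satisfies $\kappa_i(W_i)\le\mu_i\le\kappa_i(r_i)$. Moreover, let $\mathbf y$ be a fractional orientation and $k_i=\sum_{j\in a(i)}w_{ij}y_{ji}$. Then $\sum_ir_i\kappa_i(r_i)\ge\sum_iT_i$, where*

$$T_i=\mu_i(2k_i-r_i)+\sum_{j\in a(i),\,j<i}w_{ij}\,[\kappa_i(r_{ij})-\mu_i]^+.$$

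**Proof.** The key of a node never decreases during the algorithm. Node $i$ is available in steps $1,\dots,i$, so each of $K_1,\dots,K_i$ is at least $\kappa_i(W_i)$. This proves the first assertion.

Next, we show that every edge $\{j,i\}$ with $j<i$ satisfies

$$K_j-\mu_j\ge[\kappa_i(r_{ij})-\mu_i]^+.\tag{6}$$

The left side is nonnegative, so suppose that $\kappa_i(r_{ij})>\mu_i$. In steps $j,\dots,i$, node $i$ is available with key at least $\kappa_i(r_{ij})$. Hence each of $K_j,\dots,K_i$ is at least $\kappa_i(r_{ij})$ and exceeds $\mu_i$. The minimum defining $\mu_i$ is therefore attained before step $j$. Thus $\mu_j=\mu_i$, and (6) follows.

Multiply (6) by $w_{ij}$ and sum over the edges. Because $r_j=\sum_{i\in a(j),\,i>j}w_{ij}$, we get

$$\sum_ir_iK_i\ge\sum_i\mu_ir_i+\sum_i\sum_{j\in a(i),\,j<i}w_{ij}[\kappa_i(r_{ij})-\mu_i]^+.\tag{7}$$

Finally, $\mu_1\ge\dots\ge\mu_n$, so peeling directs each edge toward an end of maximum price. Therefore

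$$\sum_i\mu_ik_i=\sum_{\{i,j\}\in E}w_{ij}(\mu_iy_{ji}+\mu_jy_{ij})\le\sum_{\{i,j\}\in E}w_{ij}\max\{\mu_i,\mu_j\}=\sum_i\mu_ir_i.$$

This gives $\sum_i\mu_ir_i\ge\sum_i\mu_i(2k_i-r_i)$. Substituting in (7) completes the proof. □

**Theorem 3.** *Let $G$ be a simple graph, and let each $f_i$ be concave on the nonnegative integers. Run Algorithm 1 with unit weights and the keys (3). Then, for every half-integral orientation with indegrees $k_i=\sum_{j\in a(i)}y_{ji}$,*

$$\sum_{i\in V}f_i(r_i)\ \ge\ \sum_{i\in V}\frac{f_i(0)+f_i(1)+\dots+f_i(2k_i)}{2k_i+1}.$$

**Proof.** Fix $i$. The numbers $r_{ij}$, for neighbors $j<i$, are exactly $r_i+1,\dots,\deg(i)$. For $t>\deg(i)$, Claim 1 gives $\kappa_i(t)\le\mu_i$. Hence

$$T_i=\mu_i(2k_i-r_i)+\sum_{t>r_i}[\kappa_i(t)-\mu_i]^+.$$

Recall that $2k_i$ is an integer. If $2k_i\ge r_i$, keeping only the terms with $t\le 2k_i$ gives $T_i\ge\sum_{t=r_i+1}^{2k_i}\kappa_i(t)$. If $2k_i<r_i$, we use $\mu_i\le\kappa_i(r_i)\le\kappa_i(t)$ for $t\le r_i$ to get $T_i\ge-\sum_{t=2k_i+1}^{r_i}\kappa_i(t)$. In both cases, $T_i\ge A_i(2k_i)-A_i(r_i)$. By (4) and Claim 1,

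$$\sum_if_i(r_i)=\sum_i\big(A_i(r_i)+r_i\kappa_i(r_i)\big)\ge\sum_i\big(A_i(r_i)+T_i\big)\ge\sum_iA_i(2k_i).\qquad\square$$

The guarantee can also be delivered to all nodes at once, by a lottery that does not depend on their thresholds or influence factors.

**Corollary 1.** *For every half-integral orientation of a simple graph, with indegrees $k_i$, there is a random order in which the number $X_i$ of earlier neighbors of each node $i$ satisfies*

$$\mathbb E\,\varphi(X_i)\ge\frac1{2k_i+1}\sum_{t=0}^{2k_i}\varphi(t)\quad\text{for every concave }\varphi.$$

*In particular, $\mathbb EX_i=k_i$, and $X_i\le2k_i$ with probability one.*

**Proof.** On $\{0,\dots,2n\}$, every concave function is a nonnegative combination of the functions $\pm1$, $\pm t$, and $\min\{t,q\}$ for $q=1,\dots,2n$. Consider the finite zero-sum game in which one player chooses an order and the other chooses a node $i$ and one of these functions $\varphi$. The first player receives $\varphi(X_i)$ minus the average of $\varphi$ on $\{0,\dots,2k_i\}$.

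A mixed strategy of the second player defines concave functions $f_i$, and Theorem 3 supplies a reply with nonnegative payoff. The minimax theorem now gives the random order. For the last assertions, take $\varphi(t)=\pm t$ and $\varphi(t)=\min\{0,2k_i-t\}$. □

#### 3.1.1. Special Cases

With unit influence factors and integer thresholds, (5) is the selection rule of Cordasco et al. (2015), and Theorem 3 with $\mathbf y\equiv\frac12$ is their bound (2). Theorem 4 below thus gives an approximation guarantee for their algorithm.

If all nodes have the same function $f_i$, a node of minimum residual degree always has a maximum key. Theorem 3 then applies to smallest-last ordering. On simple graphs, this improves the factor $2^p$ of Borsik and Madarasi (2025), for example from 4 to 5/3 when $p=2$.

**Corollary 2.** *For every simple graph, every orientation with indegrees $k_i$, and every $p\ge1$, a smallest-last order satisfies $\sum_ir_i^p\le\frac{2^p+1}3\sum_ik_i^p$.*

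**Proof.** Apply Theorem 3 with $f_i(t)=-t^p$. Nodes with $k_i=0$ contribute zero to the bound. By convexity, $u^p\le u+(2^p-2)[u-1]^+$ on $[0,2]$. For $k\ge1$, the average of $(t/k)^p$ over $t=0,\dots,2k$ is therefore at most

$$1+(2^p-2)\frac{k+1}{4k+2}\le\frac{2^p+1}{3}.\qquad\square$$

### 3.2. Strength of the Totally Unimodular Formulation

For a positive integer $\gamma$, let

$$\rho_\gamma=\frac{3\gamma+1}{4\gamma+2}=\frac34-\frac1{8\gamma+4}.$$

These numbers increase from $\rho_1=2/3$ toward $3/4$. We first bound the loss caused by averaging.

**Claim 2.** *Let $f$ be concave and nondecreasing on the nonnegative integers, with $f(t)=tf(1)$ for $0\le t\le\gamma$. Define $A$ as in (3). Then $A(2k)\ge\rho_\gamma f(k)$ for every integer $k\ge0$.*

**Proof.** Let $N=\max\{2k,\gamma\}$ and $\Delta_q=f(q)-f(q-1)$. On $\{0,\dots,N\}$ we have $f(t)=\sum_{q=1}^Nc_q\min\{t,q\}$, where $c_q=\Delta_q-\Delta_{q+1}$ for $q<N$ and $c_N=\Delta_N$. These coefficients are nonnegative and vanish for $q<\gamma$. By linearity, it suffices to treat $f(t)=\min\{t,q\}$ with $q\ge\gamma$. For this function,

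$$A(2q)=\frac{q(q+1)/2+q^2}{2q+1}=\rho_q\,q.$$

The function $A$ is concave and nondecreasing, with $A(0)=0$. Thus $A(2k)\ge\min\{k/q,1\}\,A(2q)=\rho_qf(k)\ge\rho_\gamma f(k)$. □

**Theorem 4.** *Consider the LCIP on a simple graph with equal influence and 100% adoption. Let $\gamma$ be a positive integer with $b_i\ge\gamma d_i$ for all $i$; the choice $\gamma=1$ is always available. Algorithm 1 with the keys (5) returns an order $\pi$ with*

$$\rho_\gamma U\le S(\pi)\le S^*\le U.$$

*For every $\gamma$, some such instance has $S^*=\rho_\gamma U>0$.*

**Proof.** Let $k_i$ be the indegrees of an orientation that is optimal for BIP3. The functions (1) satisfy the hypotheses of Claim 2. By Theorem 3,

$$S(\pi)=\sum_if_i(r_i)\ge\sum_iA_i(2k_i)\ge\rho_\gamma\sum_if_i(k_i)=\rho_\gamma U.$$

For tightness, take the complete graph on $2\gamma+1$ nodes with $d_i=1$ and $b_i=\gamma$. An Eulerian orientation meets every threshold, so $U=\gamma(2\gamma+1)$. Every order saves $\sum_{t=0}^{2\gamma}\min\{t,\gamma\}=\gamma(3\gamma+1)/2$. □

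In terms of payments, the algorithm spends at most $C^*+(1-\rho_\gamma)(B-C^*)$, where $C^*$ is the minimum cost. With the keys (3), the same proof gives the fraction 2/3 for any nondecreasing concave $f_i$ with $f_i(0)=0$. This covers diminishing influence from additional neighbors.

One might hope to improve the worst case by adding the cycle inequalities $\sum_{(i,j)\in C}y_{ij}\le|C|-1$ to the linear relaxation. In fact, no valid inequalities in the orientation variables alone can do so.

**Corollary 3.** *Add to the linear relaxation of BIP3 any linear inequalities in $\mathbf y$ that hold for all acyclic orientations, and let $U'$ be the resulting value. Over the instances of Theorem 4, the worst-case value of $S^*/U'$ is still $\rho_\gamma$.*

**Proof.** We have $S^*\le U'\le U$. In the tight instance above, set $x^H_{ji}=(\gamma-1)/(2\gamma)$, $x^L_{ji}=1/(2\gamma)$, and $x^Z_{ji}=0$ on every arc. This point is feasible for the relaxation of BIP3 and has value $U$. It has $\mathbf y\equiv\frac12$, the average of an acyclic orientation and its reverse, so it satisfies the added inequalities. □

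### 3.3. Symmetric Tie Strengths

We now let neighbors differ in importance. Suppose that $d_{ij}=d_iw_{ij}$, where $d_i>0$ is the susceptibility of node $i$ and $w_{ij}=w_{ji}>0$ is the strength of the tie. Let $\bar U$ be the maximum of $\sum_i\min\{b_i,d_ik_i\}$ over all fractional orientations, where $k_i=\sum_{j\in a(i)}w_{ij}y_{ji}$. Clearly $\bar U\ge S^*$.

Fix $0<\varepsilon\le1$ and put $\sigma=\frac34-\frac\varepsilon8-\frac{\varepsilon^2}{64}$, which is at least $39/64$. In place of the averages $A_i$ we use

$$P(u)=\begin{cases}u/2,&u\le1-\varepsilon/2,\\[2pt] 1-\dfrac{c}{u+\varepsilon},&u\ge1-\varepsilon/2,\end{cases}\qquad\text{where } c=\frac{(2+\varepsilon)^2}8.$$

The two pieces agree in value and slope where they meet, so $P$ is concave and increasing on the real line. Hence $\lambda(u)=(P(u)-P(u-\varepsilon))/\varepsilon$ is nonincreasing, with values in $(0,\frac12]$. The keys are

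$$\kappa_i(r)=d_i\,\lambda(d_ir/b_i).\tag{8}$$

**Claim 3.** *The following inequalities hold.*

- *(a) $P(u)-P(u-v)\le v\lambda(u)$ for all $u$ and $0\le v\le\varepsilon$.*
- *(b) $P(u)+u\lambda(u)\le\min\{1,u\}$ and $2u\lambda(u)\le\min\{1,u\}$ for $u\ge0$.*
- *(c) $P(u)+(2-u)\lambda(u+\varepsilon)\ge\sigma$ for $2-\varepsilon\le u\le2$.*

**Proof.** Part (a) follows from concavity.

For $u\le1$, part (b) follows from $P(u)\le u/2$ and $\lambda(u)\le1/2$. Let $u\ge1$. Integrating the inequality $P'(v)\le c/(v+\varepsilon)^2$, valid for $v>-\varepsilon$, gives $\lambda(u)\le c/(u(u+\varepsilon))$. Thus $P(u)+u\lambda(u)\le1$. Because $u\ge\varepsilon$ and $P(0)=0$, concavity also gives $u\lambda(u)\le P(u)$. Hence $2u\lambda(u)\le1$.

For (c), put $M=2+\varepsilon$ and $z=u+\varepsilon\in[2,M]$. Because $u\ge1$, the left side equals

$$1-\frac cz+\frac{c(M-z)}{z(z+\varepsilon)}=1-\frac cM-\frac{c\,(M-z)(z+\varepsilon-M)}{Mz(z+\varepsilon)}.$$

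Here $(M-z)(z+\varepsilon-M)\le\varepsilon^2/4$ and $z(z+\varepsilon)\ge2M$. Since $c=M^2/8$, the expression is at least $1-M/8-\varepsilon^2/64=\sigma$. □

**Theorem 5.** *Consider the LCIP with symmetric tie strengths and 100% adoption. Suppose that $d_{ij}\le\varepsilon b_i$ for all $i$ and $j\in a(i)$, where $0<\varepsilon\le1$. Algorithm 1 with the keys (8) saves at least*

$$\Big(\frac34-\frac\varepsilon8-\frac{\varepsilon^2}{64}\Big)\bar U.$$

*If $\varepsilon=2/D$ for an odd integer $D\ge3$, some such instance has $S^*=(\frac34-\frac\varepsilon8)\bar U>0$.*

**Proof.** Take a fractional orientation attaining $\bar U$. By Claim 1, the savings are at least

$$\sum_i\big(\min\{b_i,d_ir_i\}-r_i\kappa_i(r_i)+T_i\big).\tag{9}$$

Fix $i$. Multiply the residual degrees that $i$ takes during the algorithm by $d_i/b_i$, and list the results as $u_0<u_1<\dots<u_m$. Then $u_0=d_ir_i/b_i$, and consecutive terms differ by at most $\varepsilon$. Put $\nu=\mu_i/d_i$. By Claim 1, $0<\lambda(u_m)\le\nu\le\lambda(u_0)$. Extend the list by $u_t=u_{t-1}+\varepsilon$ for $t>m$. The $i$th term of (9) is $b_iF(d_ik_i/b_i)$, where

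$$F(\theta)=\min\{1,u_0\}-u_0\lambda(u_0)+\nu(2\theta-u_0)+\sum_{t\ge1}(u_t-u_{t-1})[\lambda(u_t)-\nu]^+,$$

because the summands with $t>m$ vanish.

It suffices to prove $F(\theta)\ge\sigma\min\{1,\theta\}$ for $\theta\ge0$. As $F$ is affine and increasing, we need only $F(0)\ge0$ and $F(1)\ge\sigma$. By Claim 3(b), $F(0)\ge\min\{1,u_0\}-2u_0\lambda(u_0)\ge0$. The same part shows that the first two terms of $F$ total at least $P(u_0)$.

Suppose that $u_0<2$, and choose $h$ with $u_h<2\le u_{h+1}$. Then $u_h\ge2-\varepsilon$. Claim 3(a), the monotonicity of $\lambda$, and Claim 3(c) give

$$\begin{aligned}
F(1)&\ge P(u_0)+\sum_{t=1}^h(u_t-u_{t-1})\lambda(u_t)+(2-u_h)\lambda(u_{h+1})\\
&\ge P(u_h)+(2-u_h)\lambda(u_h+\varepsilon)\ \ge\ \sigma.
\end{aligned}$$

Suppose instead that $u_0\ge2$. Then $F(1)\ge P(u_0)-(u_0-2)\lambda(u_0)$. If $u_0\le2+\varepsilon$, this bound is the left side of Claim 3(c) at $u=u_0-\varepsilon$. Otherwise, it is at least $P(2)$ by concavity, and $P(2)\ge\sigma$ by Claim 3(c) at $u=2$. This proves the guarantee.

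For the last assertion, take the complete graph on $D+1$ nodes with $d_i=w_{ij}=1$ and $b_i=D/2$. The choice $\mathbf y\equiv\frac12$ gives $\bar U=B=D(D+1)/2$. Every order pays

$$\frac12+\frac32+\dots+\frac D2=\frac{(D+1)^2}8=\Big(\frac14+\frac\varepsilon8\Big)B.\qquad\square$$

## 4. Conclusions

The TU formulation for trees remains informative on every simple graph. With equal influence and 100% adoption, at least two thirds of the savings it promises can be realized in near-linear time. The fraction tends to three quarters as thresholds grow relative to influence factors, and complete graphs show that these values are exact. The limit of three quarters persists with symmetric tie strengths. With unrestricted influence, no constant above one half is achievable in polynomial time, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$.

Our tight examples concern the relaxations, and peeling solves those examples optimally. We have not determined its exact worst-case ratio to $S^*$, or the best ratio attainable in polynomial time under equal influence. Corollary 3 shows that valid inequalities improving the worst case of BIP3 must involve more than the orientation variables.
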